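\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\K{\mathbb{K}}\def\E{\mathbb{E}}
\def\tr{\mathrm{trace}\,}\def\<{\langle}\def\>{\rangle}\def\Id{\mathrm{Id}}

\begin{document}
\begin{frontmatter}
\title{Duality for graphical Wishart families: a lower bound on the shape parameter, sharp in the complex case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a connected graph with $r$ vertices, $u$ of which are adjacent to all the others. Consider the exponential family of the sufficient statistic of $\nu$ observations from the real or complex Gaussian graphical model on $G$, where $\nu>0$ need not be an integer. When $G$ is complete this is a Wishart family, which is self dual in the sense of Letac. We prove that a dual can exist only if $G$ is decomposable and
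$$\nu\geq r-1,\qquad\text{or}\qquad \nu\text{ is an integer and }\nu\geq r-u.$$
In the complex case these conditions are also sufficient. In the real case we prove that they are sufficient for the graphs built from trees by disjoint unions and additions of universal vertices, and that $\nu\geq 2(r-1)$ is sufficient for every decomposable graph. We also show that a measure with support $\{0,1\}^n$ has a dual if and only if it is a product measure.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Observe $\nu$ independent copies of a centered real Gaussian Markov chain $(X_1,\ldots,X_r)$ with unknown parameters. The sums of the $X_v^2$ and of the $X_vX_{v+1}$ follow a natural exponential family. Up to normalization, the exponential of the Legendre transform of its cumulant function is
\begin{equation}\label{CHAIN}
\left(\frac{x_{22}\,x_{33}\cdots x_{r-1,r-1}}{(x_{11}x_{22}-x_{12}^2)\cdots(x_{r-1,r-1}x_{rr}-x_{r-1,r}^2)}\right)^{\nu/2}.
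\end{equation}
When such an exponential is the Laplace transform of a positive measure, Letac \cite{LETAC} calls this measure a dual. For $r=2$ we are looking at a Wishart family, and he shows that all Wishart families are self dual.

Only determinants of order two appear in \eqref{CHAIN}, so one could expect a condition on $\nu$ which ignores the length of the chain. In fact \eqref{CHAIN} is a Laplace transform if and only if $\nu\geq r-1$. If the chain is closed into a cycle of length $r\geq 4$, no value of $\nu$ gives a dual. If all the edges are present, every positive integer does. If a single edge is removed from a complete graph with $r\geq3$, the value $\nu=1$ is lost and no other.

These facts are instances of one rule, which says how far duality extends from the Wishart families to the Gaussian graphical models. Let a connected graph have $r$ vertices, $u$ of them universal, that is, adjacent to all the others. A dual can exist only if the graph is decomposable and $\nu$ belongs to
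\begin{equation}\label{SET}
\Lambda_{r,u}=\{\nu>0\,;\ \nu\geq r-1\}\cup\{\nu\in\{1,2,\ldots\}\,;\ \nu\geq r-u\}.
\end{equation}
We prove this for real and for complex observations. For complex observations we prove the converse for every graph. For real observations we prove the converse for a class of graphs which contains all the decomposable examples above. For the other decomposable graphs our real construction needs $\nu/2\in\Lambda_{r,u}$, and we do not close this gap of a factor two.

For the complete graph, \eqref{SET} is the set of Gindikin \cite{GINDIKIN}. For the homogeneous graphs, which have no induced path or cycle on four vertices, the cones involved are homogeneous and the answer can be deduced from the theorem of Gindikin and Ishi \cite{ISHI} on positive Riesz distributions. That theory does not apply to the chain with four vertices. The Laplace transforms computed for decomposable graphs by Roverato \cite{ROVERATO}, Letac and Massam \cite{LM} and Graczyk, Ishi and Mamane \cite{GIM} give \eqref{CHAIN} multiplied by the characteristic function of a cone, and the difficulty is to remove this factor. Wei \cite{WEI} proves that large negative powers of hyperbolic polynomials are Laplace transforms, but this does not cover a quotient like \eqref{CHAIN}. The closest work on duality is by Yahata \cite{YAHATA}, who finds the shape parameters giving a dual for each simple quadratic family.

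Section 2 fixes the notation and states the main result, Proposition \ref{MAIN}.

Section 3 excludes the non decomposable graphs by analytic continuation.

Section 4 proves the lower bound. We compute the integral of the determinant with respect to the would-be dual, and find a parameter where it is negative.

Section 5 constructs the duals. In the complex case the vertices are removed one at a time, and the induction works because it is made on a matrix valued statement.

Section 6 deals with binary observations. It settles in particular the case of $\delta_0+\delta_{e_1}+\delta_{e_2}+c\delta_{e_1+e_2}$, left open in \cite[Section 8]{LETAC}.

Section 7 comments on what remains unknown.

\section{Graphical Wishart families and their duals}

As in \cite{LETAC}, we write $B_\mu(s)=\int e^{-\<s,x\>}\mu(dx)$ and $\ell_\mu=\log B_\mu$. A measure $\mu^*$ is a dual of $\mu$ if $-\ell'_{\mu^*}(-\ell'_\mu(s))=s$ in the interior of the domain of $B_\mu$.

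A function on an open convex subset $D$ of a Euclidean space $E$ is called a Laplace transform if it equals $B_\mu$ on $D$ for some nonnegative $\mu$. It then extends holomorphically to $D+iE$. Laplace transforms are stable under sums, products and composition with affine maps. By the continuity theorem they are stable under finite pointwise limits, hence under convergent integrals with respect to a parameter on which they depend continuously.

Let $\K=\R$ and $\beta=1$, or $\K=\C$ and $\beta=2$. Throughout, $\nu>0$ and $p$ are linked by
$$p=\beta\nu/2.$$
Let $H$ be the space of Hermitian matrices of order $r$ over $\K$, with $\<s,x\>=\tr(sx)$, and let $H_+$ be the cone of positive definite ones. The principal submatrix of $x$ indexed by $A$ is $x_A$, with $\det x_\emptyset=1$. Gindikin's theorem (see \cite[Chapter VII]{FK}) states that
\begin{equation}\label{GIND}
(\det x)^{-\beta t/2}\text{ is a Laplace transform on }H_+\iff t\in\{0,1,\ldots,r-1\}\cup(r-1,\infty).
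\end{equation}

Let $G$ be a graph on $\{1,\ldots,r\}$, and let $G_A$ be the graph induced on a subset $A$. Let $E_G$ be the space of $s\in H$ such that $s_{ij}=0$ whenever $i\neq j$ are not adjacent, and let $\pi$ be the orthogonal projection on $E_G$. The graphical Wishart family is generated by the measure $\mu_\nu$ on $E_G$ such that
$$B_{\mu_\nu}(s)=(\det s)^{-p},\qquad s\in P_G=E_G\cap H_+.$$
By \eqref{GIND} and projection, $\mu_\nu$ exists at least when $\nu$ is an integer or $\nu\geq r-1$.

The map $s\mapsto\pi(s^{-1})$ is a diffeomorphism from $P_G$ onto $\pi(H_+)$ (see \cite{GRONE,LAURITZEN}). Call its inverse $g$, and define for $x\in H_+$
\begin{equation}\label{DEFR}
R(x)=R_G(x)=\det g(\pi x)=e^r\max_{s\in P_G}\,(\det s)\,e^{-\tr(sx)}.
\end{equation}
The gradient of $\log R$ is $-g(\pi x)$, and the inverse of $-\ell'_{\mu_\nu}$ is $pg$. Thus $\mu^*$ is a dual of $\mu_\nu$ exactly when $B_{\mu^*}(\pi x)$ is a constant multiple of $R(x)^p$.

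Suppose that $R^p$ is the Laplace transform of a measure on $H$. This measure is concentrated on $E_G$, because $R$ depends only on $\pi x$. It is also concentrated on positive semidefinite matrices, because \eqref{DEFR} gives $R(x+h)\leq R(x)$ for every positive semidefinite $h$. We therefore introduce
$$\Lambda^*_\K(G)=\{\nu>0\,;\ R^p\text{ is a Laplace transform on }H_+\}.$$
This is the dual J\o rgensen set of $\mu_1$ considered in \cite{YAHATA}. Whenever $\mu_\nu$ exists, it has a dual if and only if $\nu\in\Lambda^*_\K(G)$.

The graph $G$ is decomposable if it has no induced cycle of length at least four. Equivalently, its vertices have a perfect numbering, one for which each set
$$S_v=\{w<v\,;\ w\text{ adjacent to }v\}$$
is complete. With such a numbering we have the classical formula \cite{GRONE,LAURITZEN}
\begin{equation}\label{PROD}
R(x)=\prod_{v=1}^r\frac{\det x_{S_v}}{\det x_{S_v\cup\{v\}}}.
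\end{equation}
Indeed, the elements of $P_G$ are the matrices $s=\sum_v a_vz_vz_v^*$, where $a_v>0$ and $z_v$ is supported by $S_v\cup\{v\}$ with $v$-th coordinate $1$. Since $\det s=\prod a_v$, the maximum in \eqref{DEFR} splits and gives \eqref{PROD}. If $G$ is also connected, so is each $G_{\{1,\ldots,v\}}$, and $S_v\neq\emptyset$ for $v\geq2$.

Finally, let $\mathcal T$ be the smallest class of graphs which contains the trees and is stable under disjoint union and under addition of a universal vertex. Its members are decomposable, and their induced subgraphs belong to $\mathcal T$.

\begin{proposition}\label{MAIN}
Let $G$ be a connected graph with $r$ vertices, exactly $u$ of which are universal.
\begin{enumerate}
\item If $G$ is not decomposable, then $\Lambda^*_\R(G)=\Lambda^*_\C(G)=\emptyset$.
\item If $G$ is decomposable, then $\Lambda^*_\R(G)$ and $\Lambda^*_\C(G)$ are contained in $\Lambda_{r,u}$.
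\item If $G$ is decomposable, then $\Lambda^*_\C(G)=\Lambda_{r,u}$ and $\Lambda^*_\R(G)\supset 2\Lambda_{r,u}$.
\item If $G\in\mathcal T$, then $\Lambda^*_\R(G)=\Lambda_{r,u}$.
\end{enumerate}
\end{proposition}

The proof occupies Sections 3 to 5. The next lemma shows that nothing is lost by assuming $G$ connected.

\begin{lemma}\label{HERED}
For any graph $G$ and any nonempty $A$ we have $\Lambda^*_\K(G)\subset\Lambda^*_\K(G_A)$. Moreover $\Lambda^*_\K(G)$ is the intersection of the sets $\Lambda^*_\K$ of the connected components of $G$.
\end{lemma}
\begin{proof}
If $s\in P_{G_A}$ solves $\pi(s^{-1})=\pi(y)$ for $G_A$, then $s\oplus\Id$ solves the same equation for $G$ and $y\oplus\Id$. Hence $R_G(y\oplus\Id)=R_{G_A}(y)$. In the same way, $R_G$ is the product of the functions $R$ of the components.
\end{proof}

\section{A non decomposable graph has no dual}

We prove part 1 of Proposition \ref{MAIN}. By Lemma \ref{HERED} we may assume that $G$ is a cycle of length $r\geq4$. Its adjacency matrix $W$ has eigenvalues $\lambda_j=2\cos(2\pi j/r)$. They have sum zero and take $d+1$ distinct values, where $d=\lfloor r/2\rfloor\geq2$. Consider
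$$\phi(z)=\frac{\sum_j\lambda_j/(z-\lambda_j)}{\sum_j1/(z-\lambda_j)}=z-\frac{r}{\sum_j1/(z-\lambda_j)}=\sum_{l=1}^d\frac{c_l}{z-\xi_l}.$$
Here the $\xi_l$ are the $d$ zeros of $\sum_j1/(z-\lambda_j)$. They are real and simple, and $c_l>0$ because this sum has a negative derivative. So $\phi$ has degree $d$, and the inverse image of the upper half plane $\C_+$ is the lower half plane $\C_-$.

Suppose that $R^p$ is a Laplace transform. Let $D\subset\R^2$ be the cone where $m_0\Id+m_1W$ is positive definite. Then the homogeneous function $b(m_0,m_1)=R(m_0\Id+m_1W)^p$ extends holomorphically to $D+i\R^2$.

Take $s=c(z\Id-W)$ with $c>0$ and $z$ real and large. By the symmetries of the cycle, $\pi(s^{-1})=m_0\Id+m_1W$. Taking scalar products with $\Id$ and $W$ gives $2m_1/m_0=\phi(z)$, so these points $(m_0,m_1)$ fill an open subset of $D$. At such a point
$$\partial_0b=-pb\,\tr s=-pbcrz,\qquad \partial_1b=-pb\,\tr(sW)=2pbcr.$$
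Therefore $\phi(-2\partial_0b/\partial_1b)=2m_1/m_0$. After clearing denominators, this identity holds on all of $D+i\R^2$.

For $t\in\C_+$ the point $(i/t,i/2)$ belongs to $D+i\R^2$. The function $\partial_1b$ cannot vanish at all these points, since it is homogeneous and not identically zero. Restricting $-2\partial_0b/\partial_1b$ to them, we obtain a meromorphic function $\psi$ on $\C_+$ with $\phi(\psi(t))=t$. Then $\psi(\phi(z))=z$ on the open subset $\psi(\C_+)$ of $\C_-$, hence on $\C_-$. So $\phi$ is injective on $\C_-$. This is impossible, since a generic $t\in\C_+$ has $d\geq2$ distinct preimages, all in $\C_-$. \qed

\section{The lower bound}

In this section $G$ is connected, decomposable and perfectly numbered, and $\K$ is $\R$ or $\C$. Testing a would-be Wishart law by the mean of a determinant is an idea of Shanbhag \cite{SHANBHAG}; see also Casalis and Letac \cite{CL}. For a general graph the sign of this mean depends on the parameter $x$. We take $x$ close to the matrix whose entries all equal one.

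\subsection{The integral of the determinant}

Let $e_1,\ldots,e_r$ be the canonical basis of $\R^r$, and identify $\R^v$ with the span of $e_1,\ldots,e_v$. For $v\geq2$ choose $w(v)\in S_v$, and define
$$Y_1=0,\qquad Y_v=Y_{w(v)}+e_v.$$
For a set $A$ of vertices, let $L(A)$ be the space spanned by $e_1$ and the differences $Y_a-Y_b$ with $a,b\in A$. The $Y_v$ are affinely independent and orthogonal to $e_1$. Hence
\begin{equation}\label{LA}
\dim L(A)=\max(|A|,1),\qquad L(A)\cap L(A')=L(A\cap A'),\qquad L(\{1,\ldots,v\})=\R^v.
\end{equation}

We compute in the exterior algebra with $2r$ anticommuting generators $\eta_i,\bar\eta_i$, as Caracciolo, Sokal and Sportiello \cite{CSS} do for the Cayley identities. Its even elements commute, and functions of them are defined by finite Taylor expansions. For a matrix $K$ put
$$[K]=\sum_{i,j}K_{ij}\bar\eta_i\eta_j.$$
For a subspace $L$ of $\R^r$, let $[L]$ be $[K]$ where $K$ is the orthogonal projection on $L$. Put $n_v=\bar\eta_v\eta_v$, and let $\<f\>_v$ be the coefficient of $n_1\cdots n_v$ in $f$. Then $n_v^2=0$ and $\<e^{[K]}\>_r=\det K$. Finally put
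$$\theta_1=1+\nu n_1,\qquad\theta_v=1+\frac{\nu n_v}{1+[L(S_v)]}\quad(v\geq2).$$

\begin{lemma}\label{DET}
If $\nu\in\Lambda^*_\K(G)$, then $\<\theta_1\cdots\theta_r\>_r\geq0$.
\end{lemma}
\begin{proof}
Regard $\eta$ and $\bar\eta$ as columns. Let $\Xi=-\eta\bar\eta^T$ if $\K=\C$, and $\Xi=\frac12(\bar\eta\eta^T-\eta\bar\eta^T)$ if $\K=\R$. For $h\in H$ we have
$$\tr(h\Xi)=[h],\qquad \Xi h\Xi=-\tfrac\beta2[h]\,\Xi.$$
In the real case this uses $\eta^Th\eta=\bar\eta^Th\bar\eta=0$ and $\eta^Th\bar\eta=-[h]$. Hence $\tr((h\Xi)^k)=(-\beta/2)^{k-1}[h]^k$. Let $h_C$ be $(x_C)^{-1}$ completed by zeros. The series of $\log\det(\Id-h_C\Xi)$ gives
$$\det(x-\Xi)_C=\det x_C\,\left(1+\tfrac\beta2[h_C]\right)^{-2/\beta}.$$
Let $\mu^*$ have Laplace transform $R^p$. Differentiating under the integral and using \eqref{PROD}, we get
\begin{equation}\label{MEANDET}
0\leq\int\det K\,e^{-\tr(xK)}\mu^*(dK)=\<R(x-\Xi)^p\>_r=\left(\frac\beta2\right)^rR(x)^p\left\<\prod_{v=1}^r\left(\frac{1+[h_{S_v\cup\{v\}}]}{1+[h_{S_v}]}\right)^\nu\right\>_r.
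\end{equation}

Take $x=T^TT$, where $T$ is the invertible triangular matrix with columns $X_v=e_1+\varepsilon Y_v$ and $\varepsilon>0$. The substitution of $T^T\eta,T^T\bar\eta$ for $\eta,\bar\eta$ multiplies $\<\cdot\>_r$ by $(\det T)^2$. It changes $[h_C]$ into $[Th_CT^T]=[L_\varepsilon(C)]$, where $L_\varepsilon(C)$ is the span of the $X_c$ with $c\in C$.

Since $X_1=e_1$ and $X_v=X_{w(v)}+\varepsilon e_v$, the space $L_\varepsilon(S_v\cup\{v\})$ is the orthogonal sum of $L_\varepsilon(S_v)$ and $\R e_v$. So the $v$-th factor in \eqref{MEANDET} becomes $1+\nu n_v/(1+[L_\varepsilon(S_v)])$. For $v\geq2$ the space $L_\varepsilon(S_v)$ is spanned by $X_{w(v)}$ and the $Y_a-Y_b$ with $a,b\in S_v$. It tends to $L(S_v)$ as $\varepsilon\to0$, and the lemma follows.
\end{proof}

\subsection{A recursion with nonnegative coefficients}

We write $\ominus$ for the orthogonal difference of subspaces. Let $I$ be a subspace of $\R^v$ containing $e_1$, and let $a_1,\ldots,a_k$ be an orthonormal basis of $\R^v\ominus I$. Define
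$$\omega_v(I)=\prod_{j=1}^k[a_ja_j^T]=\frac{[\R^v\ominus I]^k}{k!},\qquad F_v(I)=\left\<\omega_v(I)\,(1+[\R^v])^{\dim I-r}\,\theta_1\cdots\theta_v\right\>_v.$$
In particular
\begin{equation}\label{ENDS}
F_r(\R^r)=\<\theta_1\cdots\theta_r\>_r,\qquad F_1(\R e_1)=\nu-r+1.
\end{equation}

\begin{lemma}\label{REC}
Let $\nu>0$ satisfy $\nu\geq r-2$. Let $v\geq2$ and $e_1\in I\subset\R^v$.
\begin{enumerate}
\item $F_v(I)$ is a linear combination, with nonnegative coefficients, of numbers $F_{v-1}(J)$ with $e_1\in J\subset\R^{v-1}$.
\item If $I\subset\R^{v-1}$, then $F_v(I)=F_{v-1}(I)$.
\item Suppose that $I\not\subset\R^{v-1}$ and $I\cap L(S_v)\subset J_0\subset I\cap\R^{v-1}$. The combination can be chosen with a positive coefficient for $F_{v-1}(J_0)$, except perhaps when both $J_0=I\cap\R^{v-1}$ and $\nu+\dim I=r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=\dim I$, and let $c\in[0,1]$ be the squared norm of the projection of $e_v$ on $I$. Let $I'=I\cap\R^{v-1}$, and let $I''$ be the projection of $I$ on $\R^{v-1}$. Both contain $e_1$. We have $\dim I'=\delta-1$ if $c>0$, and $\dim I''=\delta$ if $c<1$.

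Choose the $a_j$ so that at most one of them is not orthogonal to $e_v$. Expanding the corresponding factor gives
$$\omega_v(I)=c\,\omega_{v-1}(I')+(1-c)\,n_v\,\omega_{v-1}(I'')+\rho,$$
where each monomial of $\rho$ contains exactly one of $\eta_v,\bar\eta_v$. The other factors in $F_v(I)$ involve these two generators only through $n_v$, so $\rho$ contributes nothing.

Put $Z=1+[\R^{v-1}]$ and $q=[\R^{v-1}\ominus L(S_v)]$. Then $1+[L(S_v)]=Z-q$, and
$$(Z+n_v)^{\delta-r}\theta_v=Z^{\delta-r}+n_v\Big((\nu+\delta-r)Z^{\delta-1-r}+\nu\sum_{i\geq1}q^iZ^{\delta-1-i-r}\Big).$$
Extracting the coefficient of $n_v$, we obtain
\begin{align}
F_v(I)={}&(1-c)F_{v-1}(I'')+c(\nu+\delta-r)F_{v-1}(I')\nonumber\\
&+c\nu\sum_{i\geq1}\left\<q^i\omega_{v-1}(I')Z^{\delta-1-i-r}\theta_1\cdots\theta_{v-1}\right\>_{v-1}.\label{STEP}
\end{align}
The case $c=0$ is part 2. If $c>0$ then $\delta\geq2$, so $\nu+\delta-r\geq0$.

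It remains to treat the sum. The element $\omega_{v-1}(I')$ annihilates $a^T\eta$ and $a^T\bar\eta$ for every $a\in\R^{v-1}\ominus I'$. Hence $q^i\omega_{v-1}(I')=[h]^i\omega_{v-1}(I')$, where $h$ is the compression to $I'$ of the projection on $\R^{v-1}\ominus L(S_v)$. The matrix $h$ is positive semidefinite with range $I'\ominus(I\cap L(S_v))$. Write $h=\sum_lb_lb_l^T$ with finitely many vectors $b_l$ in this range. Then
$$[h]^i\omega_{v-1}(I')=i!\sum_{l_1<\cdots<l_i}\mathrm{Gram}(b_{l_1},\ldots,b_{l_i})\ \omega_{v-1}\big(I'\ominus\mathrm{span}(b_{l_1},\ldots,b_{l_i})\big),$$
where $\mathrm{Gram}$ is the Gram determinant. The subspaces with a nonzero coefficient contain $e_1$ and have dimension $\delta-1-i$, which matches the exponent of $Z$ in \eqref{STEP}. This proves part 1.

For part 3 with $J_0=I'$, use the second term of \eqref{STEP}. If $J_0\neq I'$, then $I'\ominus J_0$ lies in the range of $h$. We can therefore take for the first $b_l$ small multiples of a basis of $I'\ominus J_0$.
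\end{proof}

\subsection{Where the universal vertices come from}

\begin{lemma}\label{CRIT}
If $\nu\in\Lambda^*_\K(G)$ and $r-2\leq\nu<r-1$, then $\nu=r-2$ and $G$ has at least two universal vertices.
\end{lemma}
\begin{proof}
By \eqref{ENDS} and Lemma \ref{REC}, all the $F_v(I)$ are $\leq0$, and $F_v(\R e_1)=\nu-r+1<0$. By Lemma \ref{DET} we must have $F_r(\R^r)=0$. If $\nu>r-2$, part 3 of Lemma \ref{REC} with $I=\R^v$ and $J_0=\R^{v-1}$ gives $F_v(\R^v)<0$ for all $v$. Thus $\nu=r-2$, and $r\geq3$.

Call a set $A$ of vertices \emph{bad} if $|A|\geq3$ and $G_A$ has at most one universal vertex. We show by induction on $v$ that $F_v(L(A))<0$ for every bad $A\subset\{1,\ldots,v\}$. This implies that the whole vertex set is not bad, which is the lemma.

There is nothing to prove for $v\leq2$. If $v\notin A$ we use part 2 of Lemma \ref{REC}. Let $v\in A$ and put $A_0=A\cap S_v$. We have $\nu+|A|>r$. By \eqref{LA} and part 3 of Lemma \ref{REC}, it is enough to find $A'$ such that
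$$A_0\subset A'\subset A\setminus\{v\},\qquad F_{v-1}(L(A'))<0.$$

If $|A_0|\leq1$, take $A'=A_0$, for which $L(A')=\R e_1$.

If $|A_0|\geq2$, obtain $A'$ from $A\setminus\{v\}$ by deleting those universal vertices of $G_{A\setminus\{v\}}$ which are not adjacent to $v$. Then $A_0\subset A'$. A universal vertex of $G_{A'}$ is adjacent to the deleted vertices, so it is universal in $G_{A\setminus\{v\}}$. Since it was not deleted it is adjacent to $v$, so it is universal in $G_A$. Thus $G_{A'}$ has at most one universal vertex. As $A_0$ is complete with at least two elements, $A'\neq A_0$ and $|A'|\geq3$. Hence $A'$ is bad and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of part 2 of Proposition \ref{MAIN}]
Let $\nu\in\Lambda^*_\K(G)$ with $\nu<r-1$. Lemmas \ref{HERED} and \ref{CRIT}, applied to the first $\lfloor\nu\rfloor+2$ vertices, show that $\nu$ is an integer.

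We now show that every connected induced subgraph $G'$ with at least $\nu+2$ vertices has at most $\nu$ non universal vertices. For $G'=G$ this is the required inequality $r-u\leq\nu$. We use induction on the number of vertices. For $\nu+2$ vertices the claim is Lemma \ref{CRIT}.

Let $G'$ have at least $\nu+3\geq4$ vertices, and choose $v$ such that $G'-v$ is connected. By induction $G'-v$ has at least two universal vertices. Choose one of them, $a$, which is not the only neighbor of $v$. Then $G'-a$ is connected, so it also has at least two universal vertices. Choose one of them, $z$, different from $v$. It is adjacent to $a$, so it is universal in $G'$.

The graph $G'-z$ is connected, because $G'-a-z$ has a universal vertex and contains a neighbor of $a$. The graphs $G'$ and $G'-z$ have the same non universal vertices, and by induction there are at most $\nu$ of them.
\end{proof}

\section{Construction of the duals}

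\subsection{The complex case}

Here $\K=\C$, so that $p=\nu$. For a matrix $x$ of order $c$, let $\wedge x$ be the matrix of order $2^c$ by which $x$ acts on the exterior algebra of $\C^c$. It is block diagonal, and its blocks are made of the minors of $x$ of orders $0,\ldots,c$. We have $\wedge(xy)=(\wedge x)(\wedge y)$ and $\wedge(x^*)=(\wedge x)^*$.

The next lemma removes one vertex. It starts from the operator valued gamma integral of a symmetric cone, which is classical (see Hilgert and Neeb \cite{HN}).

\begin{lemma}\label{ELIM}
Let $c\geq1$, $N\geq0$, $p>c+N-1$ and $\tau(x)=(\wedge x)^{\otimes N}$. There is a continuous matrix valued function $M(a,\zeta)$ on $(0,\infty)\times\C^{c-1}$ with the following property. For every positive definite $x$ of order $c$, with upper left block $x'$ of order $c-1$,
\begin{equation}\label{ELIMF}
\left(\frac{\det x'}{\det x}\right)^p\tau(x)=\det x'\int_0^\infty\!\!\int_{\C^{c-1}}e^{-az^*xz}\,M^*\,\tau(x'\oplus1)\,M\;d\zeta\,da,\qquad z=\binom\zeta1.
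\end{equation}
\end{lemma}
\begin{proof}
Consider the integral over the positive definite matrices
$$\Gamma(x)=\int e^{-\tr(xK)}(\det K)^{p-c}\,\tau(K^{-1})\,dK.$$
The entries of $\tau(K^{-1})$ are polynomials divided by $(\det K)^N$, and $p-c-N>-1$. So the integral converges absolutely.

The matrix $\Gamma_0=\Gamma(\Id)$ is positive definite. It commutes with $\tau(y)$ for every unitary $y$. Since $\tau$ is polynomial and the unitary group is Zariski dense, it commutes with $\tau(y)$ for every complex matrix $y$. The change of variable $K\mapsto x^{-1/2}Kx^{-1/2}$, with Jacobian $(\det x)^{-c}$, gives
\begin{equation}\label{GAMMA0}
\Gamma(x)=(\det x)^{-p}\,\tau(x^{1/2})\Gamma_0\tau(x^{1/2})=(\det x)^{-p}\,\Gamma_0^{1/2}\tau(x)\Gamma_0^{1/2}.
\end{equation}
Since $p-c=(p-1)-(c-1)$, the same argument in order $c-1$ gives a positive definite $\Gamma_1$ such that
\begin{equation}\label{GAMMA1}
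\int e^{-\tr(x'K')}(\det K')^{p-c}\,\tau(K'^{-1}\oplus1)\,dK'=(\det x')^{1-p}\,\Gamma_1^{1/2}\tau(x'\oplus1)\Gamma_1^{1/2}.
\end{equation}
For $c=1$ we take $\Gamma_1=\Id$. Now write in $\Gamma(x)$
$$K=(K'\oplus0)+azz^*=y(K'\oplus1)y^*,\qquad y=\begin{pmatrix}\Id&\sqrt a\,\zeta\\0&\sqrt a\end{pmatrix}.$$
Then $\det K=a\det K'$ and $dK=a^{2c-2}dK'\,d\zeta\,da$. Integrate in $K'$ by \eqref{GAMMA1} and compare with \eqref{GAMMA0}. This gives \eqref{ELIMF} with $M=a^{(p+c-2)/2}\,\Gamma_1^{1/2}\tau(y^{-1})\Gamma_0^{-1/2}$.
\end{proof}

The factor $\det x'$ in \eqref{ELIMF} is not a Laplace transform when $c\geq2$. The next statement is designed to carry such factors through the induction.

\begin{proposition}\label{COMPLEX}
Let $\K=\C$, and let $G$ be decomposable with $r\geq0$ vertices, not necessarily connected. Let $C_1,\ldots,C_N$ be complete sets of vertices, and let $p>r+N-1$. Then for every vector $\xi$ the function
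\begin{equation}\label{CLASS}
R_G(x)^p\ \xi^*\big(\wedge x_{C_1}\otimes\cdots\otimes\wedge x_{C_N}\big)\xi
\end{equation}
is a Laplace transform. In particular, $\Lambda^*_\C(G)$ contains every positive $\nu\geq r-1$.
\end{proposition}
\begin{proof}
We use induction on $r$, for all $N$ at once. For $r=0$ the function is a nonnegative constant. For $r\geq1$ take a perfect numbering, and put $S=S_r$, $C=S\cup\{r\}$ and $G'=G-r$. By \eqref{PROD},
$$R_G=R_{G'}\,\det x_S/\det x_C.$$

A complete set $C_j$ which contains $r$ is a subset of $C$, and $\wedge x_{C_j}$ is then a principal submatrix of $\wedge x_C$. After completing $\xi$ by zeros and reordering, we may assume that $C_1=\cdots=C_{N'}=C$ and that the other $C_j$ do not contain $r$.

Since $p>|C|+N'-1$, Lemma \ref{ELIM} applies to $x_C$ and the first $N'$ factors. It expresses \eqref{CLASS} as the integral in $(a,\zeta)$ of $e^{-az^*x_Cz}$ times
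\begin{equation}\label{NEXT}
R_{G'}(x)^p\,\det x_S\ \ \xi_1^*\Big((\wedge(x_S\oplus1))^{\otimes N'}\otimes\bigotimes_{j>N'}\wedge x_{C_j}\Big)\xi_1,\qquad \xi_1=(M(a,\zeta)\otimes\Id)\xi.
\end{equation}
The matrix $\wedge(x_S\oplus1)$ is the direct sum of two copies of $\wedge x_S$, and $\det x_S$ is a diagonal entry of $\wedge x_S$. So \eqref{NEXT} is a sum of $2^{N'}$ functions of the form \eqref{CLASS} for the graph $G'$, each with $N+1$ factors.

The number $r+N$ has not changed, so \eqref{NEXT} is a Laplace transform by induction. Multiplying by $e^{-az^*x_Cz}$ and integrating preserves this property. The last assertion is the case $N=0$, with a passage to the limit for $\nu=r-1$.
\end{proof}

\subsection{Adding universal vertices}

\begin{lemma}\label{UNIV}
Let $\K=\R$ or $\C$. Let $G$ be decomposable with $r$ vertices, and let $U$ be the set of its $u\geq1$ universal vertices. Let $\nu\in\Lambda_{r,u}$. If $G'=G-U$ is empty or if $\nu\in\Lambda^*_\K(G')$, then $\nu\in\Lambda^*_\K(G)$.
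\end{lemma}
\begin{proof}
If $G'$ is empty this is \eqref{GIND}. Otherwise number $U$ first, and let $\tilde x$ be the Schur complement of $x_U$ in $x$. By \eqref{PROD}, $R_G(x)=R_{G'}(\tilde x)/\det x_U$. For a positive semidefinite $K$ of order $r-u$, a Gaussian integration gives
$$\int_{\K^{u\times(r-u)}}e^{-\tr(xZZ^*)}\,dZ_0=\mathrm{const}\cdot(\det x_U)^{-\beta(r-u)/2}\,e^{-\tr(\tilde xK)},\qquad Z=\binom{Z_0}{K^{1/2}}.$$
Integrate in $K$ with respect to the measure whose Laplace transform is $R_{G'}^p$. We find that $(\det x_U)^{-\beta(r-u)/2}R_{G'}(\tilde x)^p$ is a Laplace transform. The missing factor is $(\det x_U)^{-\beta t/2}$ with $t=\nu-r+u$. Since $\nu\in\Lambda_{r,u}$, either $t$ is a nonnegative integer or $t\geq u-1$. So this factor is a Laplace transform by \eqref{GIND} in order $u$.
\end{proof}

\begin{proof}[Proof of part 3 of Proposition \ref{MAIN}]
Let $\nu\in\Lambda_{r,u}$. If $u=0$, then $\nu\geq r-1$ and Proposition \ref{COMPLEX} applies. If $u\geq1$, then $\nu\geq r-u$, so Proposition \ref{COMPLEX} applies to $G-U$ and Lemma \ref{UNIV} concludes. Together with part 2, this gives $\Lambda^*_\C(G)=\Lambda_{r,u}$.

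Restricting the complex function $R^p$ to real symmetric matrices gives the real function $R^p$, for which $\nu=2p$. Hence $\Lambda^*_\R(G)\supset2\Lambda_{r,u}$.
\end{proof}

\subsection{Real trees}

The next lemma uses a logarithmically completely monotone quotient of gamma functions, of the kind studied by Bustoz and Ismail \cite{BI}.

\begin{lemma}\label{EDGE}
Let $\alpha,\alpha'\geq\frac12$ and $\alpha+\alpha'=p+\frac12$. Then
$$x^{-\alpha}y^{-\alpha'}\left(1-\frac{z^2}{xy}\right)^{-p}$$
is a Laplace transform on the cone $\{x>0,\ xy>z^2\}$ of $\R^3$.
\end{lemma}
\begin{proof}
The function
$$\lambda(t)=\frac{e^{-t/2}+e^{-pt}-e^{-\alpha t}-e^{-\alpha't}}{t(1-e^{-t})}=\frac{e^{-t/2}(1-e^{-(\alpha-1/2)t})(1-e^{-(\alpha'-1/2)t})}{t(1-e^{-t})}$$
is nonnegative and integrable on $(0,\infty)$. Let $-\log Z$ be compound Poisson with L\'evy measure $\lambda(t)dt$. The Frullani integral gives
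$$\frac{\E Z^{k+1}}{\E Z^k}=\exp\left(-\int_0^\infty e^{-kt}(1-e^{-t})\lambda(t)dt\right)=\frac{(p+k)(\frac12+k)}{(\alpha+k)(\alpha'+k)}.$$
With Pochhammer symbols, $\E Z^k=(p)_k(\frac12)_k/((\alpha)_k(\alpha')_k)$. Since $(2k)!=4^kk!(\frac12)_k$, termwise integration yields
$$\int_0^\infty\!\!\int_0^\infty e^{-ax-by}\,\E\cosh\big(2z\sqrt{abZ}\big)\,\frac{a^{\alpha-1}b^{\alpha'-1}}{\Gamma(\alpha)\Gamma(\alpha')}\,da\,db=x^{-\alpha}y^{-\alpha'}\sum_{k\geq0}\frac{(p)_k}{k!}\left(\frac{z^2}{xy}\right)^k.$$
The left side is a Laplace transform, and the right side is the given function.
\end{proof}

\begin{proof}[Proof of part 4 of Proposition \ref{MAIN}]
First let $G$ be a tree and $p\geq(r-1)/2$. Root it at the vertex $1$. Let $w(v)$ be the parent of $v$, and let $r_v$ be the number of descendants of $v$, including $v$. For $v\neq1$ put
$$\alpha_v=\frac{r_v}2,\qquad\alpha'_v=p-\frac{r_v-1}2.$$
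These numbers satisfy the hypotheses of Lemma \ref{EDGE}, since $1\leq r_v\leq r-1$. The $\alpha$'s of the children of $v$ have sum $(r_v-1)/2$. Therefore \eqref{PROD} can be written
$$R(x)^p=x_{11}^{-(p-\frac{r-1}2)}\prod_{v\neq1}x_{w(v)w(v)}^{-\alpha_v}\,x_{vv}^{-\alpha'_v}\left(1-\frac{x_{vw(v)}^2}{x_{vv}x_{w(v)w(v)}}\right)^{-p}.$$
This is a product of Laplace transforms.

Now let $G\in\mathcal T$ be connected and $\nu\in\Lambda_{r,u}$. We use induction on $r$. If $u=0$, then $G$ is a tree and we have just treated it. If $u\geq1$, the components of $G-U$ belong to $\mathcal T$ and have at most $r-u\leq\nu$ vertices. The induction hypothesis and Lemmas \ref{HERED} and \ref{UNIV} give $\nu\in\Lambda^*_\R(G)$. Part 2 gives the opposite inclusion.
\end{proof}

\section{Binary observations}

For binary variables with fixed interactions, such as an Ising model in a variable external field, any interaction prevents duality.

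\begin{proposition}
A measure $\mu$ on $\R^n$ whose support is exactly $\{0,1\}^n$ has a dual if and only if it is a product measure. In particular, $\delta_0+\delta_{e_1}+\delta_{e_2}+c\delta_{e_1+e_2}$ has no dual when $c>0$ and $c\neq1$.
\end{proposition}
\begin{proof}
The Bernoulli law has a dual \cite[Section 5.1]{LETAC}, so product measures have one.

For the converse, first let $n=2$ and put $c=\mu(0,0)\mu(1,1)/(\mu(0,1)\mu(1,0))$. Suppose that $\mu^*$ exists and $c\neq1$. Replacing $x_2$ by $1-x_2$ if necessary, we may assume $c>1$. The variance function is $V=(\ell''_{\mu^*})^{-1}$. Its restriction to $m=(\frac{1+z}2,\frac{1-z}2)$ is therefore meromorphic in the strip $|\Re z|<1$, and so is $t=V_{12}+m_1m_2$.

For real $z$, the law with mean $m$ gives mass $t$ to each of $(0,0)$ and $(1,1)$, and masses $m_1-t$ and $m_2-t$ to the other two points. Hence $t^2=c(m_1-t)(m_2-t)$, that is,
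$$\big(2(c-1)t-c\big)^2=c\big(1+(c-1)z^2\big).$$
The right side has a simple zero at $z=i/\sqrt{c-1}$. So it is not the square of a meromorphic function in the strip, a contradiction.

For $n>2$, a dual has Laplace transform proportional to $e^{I(m)}$, where $I(m)$ is the minimum of $\sum_xq(x)\log(q(x)/\mu(x))$ over the probabilities $q$ with mean $m$. The function $I$ is finite, convex and lower semicontinuous on $[0,1]^n$, so it is continuous along segments. Let $n-2$ coordinates of $m$ tend to $0$ or $1$ along a segment. Since limits of Laplace transforms are Laplace transforms, the restriction of $\mu$ to each two dimensional face has a dual. By the case $n=2$, all mixed second differences of $\log\mu$ vanish. Thus $\log\mu$ is affine and $\mu$ is a product.
\end{proof}

\section{Remarks}

The bound \eqref{SET} takes no account of sparsity. A connected graph with at most one universal vertex needs $\nu\geq r-1$, however small its cliques are. For a single observation, real or complex, the complete graph is the only connected graph with a dual.

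We expect that $\Lambda^*_\R(G)=\Lambda_{r,u}$ for every connected decomposable graph, but we have not proved it. Part 4 of Proposition \ref{MAIN} covers all such graphs with at most four vertices. The obstacle is visible in Lemma \ref{ELIM}: over $\R$, removing a vertex produces the factor $(\det x')^{1/2}$, which is not an entry of a polynomial representation. We have not studied quaternionic observations, nor graphical models with symmetry constraints.

\end{document}
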